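# Semiparametric Bernstein–von Mises for the error standard deviation: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider fixed design regression with Gaussian errors and an arbitrary prior on the regression function. Assuming only posterior consistency, we give a necessary and sufficient condition for the Bernstein–von Mises property of the error standard deviation. The condition holds whenever the posterior contracts faster than $n^{-1/4}$, so no entropy assumption is needed, and it can also hold at slower rates. For log-concave priors we compute the posterior bias. We determine the smoothness thresholds of Matérn and spline priors, and construct a single prior that is rate-optimal for $d$-variate functions of every smoothness $\beta>0$ and has the Bernstein–von Mises property for all $\beta>d/4$. No prior has this property uniformly at $\beta=d/4$.

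**AMS subject classifications:** Primary 62G20; secondary 62G08, 62F15.

**Keywords and phrases:** Nonparametric regression, error variance, semiparametric Bernstein–von Mises, posterior bias, adaptation.

## 1. Introduction

This paper concerns Bayesian inference about the noise level in the regression model
$$Y_i=f_0(x_i)+\sigma_0Z_i,\qquad i=1,\dots,n,$$
with known design points $x_i$ and independent standard normal $Z_i$. The unknown $f$ and $\sigma$ receive independent priors $\Pi_f$ and $\Pi_\sigma$. Write $\Lambda_n$ for the posterior law of $\sqrt n(\sigma-\sigma_0)$. We say that the Bernstein–von Mises (BvM) property holds if
$$d_{TV}\big(\Lambda_n,N(\Delta_n,\sigma_0^2/2)\big)\overset{P_0}{\to}0,\qquad \Delta_n=\frac{\sigma_0}{2\sqrt n}\sum_{i=1}^n(Z_i^2-1).\tag{1.1}$$
Credible intervals for $\sigma$ are then asymptotic confidence intervals, and they are as short as if $f_0$ were known.

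The general result on this question is Theorem 2.1 of De Jonge and Van Zanten (2013). Let $\|g\|_n^2=n^{-1}\sum g^2(x_i)$. They derive (1.1) assuming that the joint posterior contracts at a rate $\varepsilon_n$ within sieves $\mathcal F_n$, that the same is true when $\sigma_0$ is known, and that
$$n\varepsilon_n^4\to0,\qquad \int_0^{a\varepsilon_n}\sqrt{\log N(\delta,\mathcal F_n,\|\cdot\|_n)}\,d\delta\to0\quad\text{for all }a>0,\tag{1.2}$$
where $N$ denotes covering numbers. For $\beta$-smooth functions on $[0,1]^d$, the first part of (1.2) confines the theory to $\beta>d/2$. The second leads them to the stronger restriction $\beta>d$ for their adaptive spline prior. They leave open whether their smoothness ranges for spline and Matérn priors can be enlarged. Frequentist estimators, in comparison, attain the rate $n^{-1/2}$ down to $\beta=d/4$; see Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009).

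We remove both parts of (1.2). Under consistency alone, Theorem 2.2 shows that BvM holds if and only if two squared distances agree up to $o(n^{-1/2})$ in conditional mean: the distance from a posterior draw of $f$ to the truth, and the distance between two posterior draws. If $n\varepsilon_n^4\to0$, both are negligible. The earlier theorem therefore remains true without its entropy integral, its sieves and its assumption on the model with known $\sigma_0$.

At slower rates the two distances have to cancel. For log-concave priors we show that the bias in $\sigma^2$ is the risk of the posterior mean of $f$ minus the expected posterior variance. It follows that the known region for Matérn priors is exact up to a boundary line. For the spline prior the threshold turns out to be $d/2$. We then give a hierarchical prior for which BvM holds for every $\beta>d/4$ and every design, together with adaptive contraction for $f$ at the rate $n^{-\beta/(d+2\beta)}$. The value $d/4$ cannot be lowered by any prior.

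General sufficient conditions for semiparametric BvM theorems are given by Castillo (2012), Castillo and Rousseau (2015) and Rosa (2026), the last by integration by parts in the parameter. Closest to our subject are Finocchio and Schmidt-Hieber (2020) and Wakayama (2026). The former show, in a sequence model with partly known means, that i.i.d. priors bias the variance and that Gaussian scale mixtures restore its consistency. The latter obtains necessary and sufficient conditions for efficiency for three families of sparsity priors under orthogonal design. We know of no earlier characterization for arbitrary priors. Our proof integrates by parts in the noise and uses two posterior draws, a device from the theory of spin glasses (Talagrand (2011)). We combine this with the observation that, whatever the prior, the noise is strongly log-concave conditionally on a localized posterior draw.

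Section 2 contains the general results. Log-concave priors are treated in Section 3 and hierarchical priors in Section 4. The general theorem is proved in Section 5. The appendix supplies the contraction theorem that we use.

## 2. General result

Throughout, $\sigma_0$ and $\Pi_\sigma$ are fixed, and $\Pi_\sigma$ has a Lebesgue density $\pi$ that is positive and continuous at $\sigma_0$. The design, $\Pi_f$ and $f_0$ may depend on $n$. A statement holds *uniformly* over a class if it holds for every sequence $f_0$ in that class.

We identify functions with their vectors of values at the design points. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, so $\|g\|_n=|g|/\sqrt n$. We write $\mathbb P$ for the law under which $Y\sim P_0$ and $(\sigma,f)$ is then drawn from the posterior. The posterior mass of a set tends to one in $P_0$-probability exactly when its $\mathbb P$-probability tends to one. The symbols $o_P$ and $O_P$ refer to $\mathbb P$.

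### 2.1. Prelude: conditioning on the regression function

Given $f$, the problem is parametric, and the posterior for $\sigma$ is centred at $\hat\sigma_f=\|Y-f\|_n$. We record the classical Laplace approximation in the form we need.

**Lemma 2.1.** *If $\hat\sigma_f=\sigma_0+o_P(1)$, then the total variation distance between $N(0,\sigma_0^2/2)$ and the law of $\sqrt n(\sigma-\hat\sigma_f)$ given $(Y,f)$ is $o_P(1)$.*

*Proof.* The conditional law depends only on $n$ and $\hat\sigma_f$, so it suffices to consider deterministic $\hat\sigma_f\to\sigma_0$. The density of $h=\sqrt n(\sigma-\hat\sigma_f)$ is proportional to $\pi(\sigma)e^{-n\psi(\sigma/\hat\sigma_f)}$, where $\psi(t)=\log t+(t^{-2}-1)/2$. We have $\psi(t)\sim(t-1)^2$ as $t\to1$, and $\psi(t)\gtrsim(t-1)^2\wedge1$. For small fixed $\eta$, the region $|\sigma-\sigma_0|>\eta$ contributes at most $\sqrt ne^{-cn}$ to the integral over $h$. On the remaining region, dominated convergence gives convergence in $L^1$ to $\pi(\sigma_0)e^{-h^2/\sigma_0^2}$. □

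### 2.2. Semiparametric Bernstein–von Mises

Our only assumption on $\Pi_f$ is consistency: for some $\varepsilon_n\to0$, however slowly,
$$\Pi(\|f-f_0\|_n\le\varepsilon_n\mid Y)\overset{P_0}{\to}1.\tag{2.1}$$
We call nonrandom measurable sets $\Theta_n$ *localizing* if
$$\Pi(\Theta_n\mid Y)\overset{P_0}{\to}1,\qquad \sup_{(\sigma,f)\in\Theta_n}\big(|\sigma-\sigma_0|+\|f-f_0\|_n\big)\to0.$$
Such sets exist under (2.1). Indeed, $|\hat\sigma_f-\sigma_0\|Z\|_n|\le\|f-f_0\|_n$, so Lemma 2.1 gives $\sigma=\sigma_0+o_P(1)$.

Fix any localizing sets. Let $\mathbb Q$ be the law under which $Y\sim P_0$ and, given $Y$, the pairs $(\sigma,f)$ and $(\sigma',f')$ are independent draws from $\Pi(\cdot\mid\Theta_n,Y)$. Define
$$\Gamma_n(\sigma,f)=\frac{\sigma_0\sqrt n}{2}\,\mathbb E_{\mathbb Q}\left[\frac{\|f'-f_0\|_n^2-\|f'-f\|_n^2}{\sigma'^2}\;\middle|\;\sigma,f\right].\tag{2.2}$$
The data are integrated out in (2.2), so $\Gamma_n$ is a deterministic function on $\Theta_n$. If the truth were itself drawn from the localized prior, the two distances in (2.2) would have the same distribution. This is the Nishimori identity (Nishimori (2001)), and $\Gamma_n$ measures its failure at the given $f_0$.

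**Theorem 2.2.** *Let $\Pi_f$ be any prior for which (2.1) holds. Then BvM holds if and only if $\Gamma_n(\sigma,f)\to0$ in $\mathbb Q$-probability. Moreover, if $\Gamma_n(\sigma,f)$ is bounded in $\mathbb Q$-probability, then*
$$d_{TV}\Big(\Lambda_n,\int N\big(\Delta_n+\Gamma_n(\sigma,f),\sigma_0^2/2\big)\,\Pi(d\sigma,df\mid\Theta_n,Y)\Big)\overset{P_0}{\to}0.$$

The proof is given in Section 5. The following special case contains Theorem 2.1 of De Jonge and Van Zanten (2013).

**Corollary 2.3.** *If (2.1) holds with $n\varepsilon_n^4\to0$, then BvM holds.*

*Proof.* Intersect $\Theta_n$ with $\{\|f-f_0\|_n\le\varepsilon_n\}$. Then $|\Gamma_n|\lesssim\sqrt n\varepsilon_n^2\to0$. □

No weaker condition on the rate alone suffices. For the point mass at $f_0+an^{-1/4}$ we have $\Gamma_n\to a^2/(2\sigma_0)$.

The usual conditions for contraction ask for numbers $\tilde\varepsilon_n\le\varepsilon_n\to0$ with $n\tilde\varepsilon_n^2\ge\log n$, and measurable sets $\mathcal F_n$, such that
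$$\Pi_f(\|f-f_0\|_n\le\tilde\varepsilon_n)\ge e^{-n\tilde\varepsilon_n^2},\tag{2.3}$$
$$\Pi_f(\mathcal F_n^c)\le e^{-c_0n\tilde\varepsilon_n^2},\qquad\log N(\varepsilon_n,\mathcal F_n,\|\cdot\|_n)\le n\varepsilon_n^2.\tag{2.4}$$
Here $c_0$ is the constant of Theorem A.1.

**Corollary 2.4.** *If (2.3) and (2.4) hold and $n\varepsilon_n^4\to0$, then BvM holds.*

*Proof.* Apply Theorem A.1 and then Corollary 2.3. □

Existing verifications of (2.3) and (2.4) can thus be used without constructing smaller sieves, and $\Pi_\sigma$ need not have compact support.

### 2.3. Deterministic bias

When the bias is asymptotically deterministic, it can be read off from
$$R_n(\sigma)=\int\|Y-f\|_n^2\,\Pi(df\mid\sigma,Y).$$
The link between this quantity and the marginal score is Proposition 3.1 of Finocchio and Schmidt-Hieber (2020).

**Lemma 2.5.** *Suppose that $\sigma=\sigma_0+o_P(1)$. Suppose also that there are numbers $b_n$ such that, for every $\eta_n\to0$,*
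$$\sup_{|\sigma-\sigma_0|\le\eta_n}\frac{|R_n(\sigma)-\sigma_0^2\|Z\|_n^2-b_n|}{n^{-1/2}+|\sigma-\sigma_0|}=o_P(1).\tag{2.5}$$
*Put $\mu_n=\Delta_n+\sqrt nb_n/(2\sigma_0)$.*

*(i) If $\sqrt nb_n$ is bounded, then $d_{TV}(\Lambda_n,N(\mu_n,\sigma_0^2/2))=o_P(1)$.*

*(ii) BvM holds if and only if $\sqrt nb_n\to0$.*

*(iii) If $b_n\ge0$, then $(\sigma_0-\sigma)_+=O_P(n^{-1/2})$.*

*Proof.* Choose $\eta_n\to0$ with $\sqrt n\eta_n\to\infty$ and $\mathbb P(|\sigma-\sigma_0|\le\eta_n)\to1$. We may restrict to this window, on which $\pi/\pi(\sigma_0)\to1$ uniformly. Let $\ell_n(h)$ be the logarithm of the likelihood integrated over $f$, at $\sigma=\sigma_0+h/\sqrt n$. Uniformly on the window,
$$\ell_n'(h)=\frac{\sqrt n}{\sigma^3}\big(R_n(\sigma)-\sigma^2\big)=\frac{2\sigma_0}{\sigma^3}(\mu_n-h)+o_P(1)(1+|h|).$$
If $\sqrt nb_n$ is bounded, integration gives
$$\ell_n(h)-\ell_n(0)=(2\mu_nh-h^2)/\sigma_0^2+o_P(1)(1+h^2),$$
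and (i) follows by dominated convergence.

If $\sqrt nb_n\to\pm\infty$ along a subsequence, then $\ell_n'\to\pm\infty$ in probability, uniformly on compact sets. Every bounded interval then has negligible mass compared with its translate by $\pm1$, so BvM fails. Together with (i) this proves (ii).

If $b_n\ge0$, then $\ell_n'\ge1$ on $[-\sqrt n\eta_n,-H]$ with probability close to one for large $H$ and $n$. On that event, the part of the window below $-H-x$ has posterior mass $O(e^{-x})$. This proves (iii). □

## 3. Log-concave priors

### 3.1. General log-concave priors

Suppose that $(f(x_1),\dots,f(x_n))$ has a log-concave law under $\Pi_f$. Examples are Gaussian processes, series with independent Laplace or uniform coefficients, and their restrictions to convex sets. Let $\hat f$ be the posterior mean when $\sigma_0$ is known, and put
$$r_n^2=E_0\|\hat f-f_0\|_n^2,\qquad s_n^2=E_0\int\|f-\hat f\|_n^2\,\Pi(df\mid\sigma_0,Y).$$
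For two draws from this posterior, the numerator in (2.2) has mean $r_n^2-s_n^2$. This single number decides the question.

**Theorem 3.1.** *Suppose that $\Pi_f$ is log-concave and $r_n+s_n\to0$. Then BvM holds if and only if the posterior for $\sigma$ is consistent and*
$$\sqrt n\,(r_n^2-s_n^2)\to0.$$
*If the posterior for $\sigma$ is consistent and this sequence is bounded, then (1.1) holds with centre $\Delta_n+\sqrt n(r_n^2-s_n^2)/(2\sigma_0)$.*

We use two known facts. The first is the inequality of Brascamp and Lieb (1976). If a probability measure $\mu$ is proportional to $e^{-\theta|u|^2/2}$ times a log-concave measure, then
$$\operatorname{Var}_\mu g\le\theta^{-1}\int|\nabla g|^2\,d\mu.\tag{3.1}$$
Concentration of this kind is a familiar tool for log-concave Gibbs measures; see Barbier, Panchenko and Sáenz (2020). The second is the formula of Stein (1981), see also Bellec and Zhang (2021). For Lipschitz $g:\mathbb R^n\to\mathbb R^n$,
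$$E\big(\langle Z,g(Z)\rangle-\operatorname{div}g(Z)\big)^2=E|g(Z)|^2+E\operatorname{tr}\big[(\nabla g(Z))^2\big].\tag{3.2}$$

*Proof of Theorem 3.1.* Since BvM implies consistency for $\sigma$, it suffices to verify (2.5) with $b_n=r_n^2-s_n^2$. Rescale so that $\sigma_0=1$, and put $u=f-f_0$ and $\theta=\sigma^{-2}\in[1/2,2]$. Given $\theta$ and $Z=z$, the posterior $\mu$ of $u$ has density proportional to $e^{-\theta|z-u|^2/2}$ with respect to the prior, and so satisfies (3.1). Let $\bar u$ and $C$ be its mean and covariance. Put $\tau^2=\operatorname{tr}C$ and $\rho^2=\int|z-u|^2d\mu$. By (3.1),
$$\theta C\le I,\qquad\operatorname{Var}_\mu|u-\bar u|^2\le4\tau^2/\theta,\qquad\operatorname{Var}_\mu|z-u|^2\le4\rho^2/\theta.$$
For fixed $g$ we have $\nabla_z\int g\,d\mu=\theta\operatorname{Cov}_\mu(g,u)$ and $\partial_\theta\int g\,d\mu=-\frac12\operatorname{Cov}_\mu(g,|z-u|^2)$. In particular $\nabla_z\bar u=\theta C$, and $\rho$ is nonincreasing in $\theta$. By Cauchy–Schwarz, $\bar u$ and $\tau$ are 1-Lipschitz in $z$, and the $\theta$-derivatives of $\bar u$, $\tau$ and $\rho$ have norm at most $\rho/\theta$.

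Now take $z=Z$ and display only the argument $\theta$. It follows that $\rho(\theta)\le2\rho(1)$ and
$$|\bar u(\theta)-\bar u(1)|+|\tau(\theta)-\tau(1)|\le8\rho(1)|\theta-1|,\qquad E_0\rho(1)^2\lesssim n.\tag{3.3}$$
By (3.1) for the law of $Z$, the variables $|\bar u(1)|$ and $\tau(1)$ have variance at most one. They therefore equal $\sqrt nr_n+O_P(1)$ and $\sqrt ns_n+O_P(1)$, respectively.

With $U(\theta)=\langle Z,\bar u\rangle-\theta\tau^2$, we have
$$nR_n(\sigma)-|Z|^2=\rho^2-|Z|^2=|\bar u|^2-(2\theta-1)\tau^2-2U(\theta).\tag{3.4}$$
By the preceding estimates and $r_n+s_n\to0$, the first two terms on the right add up to
$$nb_n+o_P(1)\big(\sqrt n+n|\theta-1|\big),\tag{3.5}$$
uniformly on any shrinking neighbourhood of $\theta=1$.

By (3.2) and (3.3),
$$E_0U(\theta)^2\le E_0(|\bar u|^2+\theta\tau^2)\lesssim n\big(r_n^2+s_n^2+|\theta-1|^2\big).$$
For the points $\theta_k^\pm=1\pm2^k/\sqrt n$ with $1\le2^k\le\sqrt n/2$, this gives
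$$\sum_{k,\pm}\frac{E_0U(\theta_k^\pm)^2}{4^kn}\lesssim r_n^2+s_n^2+\frac{\log n}{n}\to0.$$
Hence the whole of (3.4) has the form (3.5), uniformly over the points $\theta_k^\pm$ in a shrinking neighbourhood of one. Every $\theta$ near one lies in some $[\theta_k^-,\theta_k^+]$ with $2^k\le2(1+\sqrt n|\theta-1|)$. Since $\rho$ is monotone, the expansion extends to all such $\theta$. This is (2.5). □

### 3.2. Gaussian and Matérn priors

Let $\Pi_f$ be centred Gaussian with covariance matrix $K$ at the design points, and put $S=K(K+\sigma_0^2I)^{-1}$. Then $\hat f=SY$, $ns_n^2=\sigma_0^2\operatorname{tr}S$, and
$$n(r_n^2-s_n^2)=|(I-S)f_0|^2-\sigma_0^2\operatorname{tr}(S-S^2).\tag{3.6}$$
For i.i.d. normal priors, a balance of this type was observed by Finocchio and Schmidt-Hieber (2020).

The Matérn process on $[0,1]^d$ with parameter $\alpha>0$ has spectral density $(1+|\omega|^2)^{-\alpha-d/2}$. Its reproducing kernel Hilbert space $\mathbb H$ is the Sobolev space $H^{\alpha+d/2}$; see Van der Vaart and Van Zanten (2011). Write $C^\beta$ for the Hölder space on $[0,1]^d$. De Jonge and Van Zanten (2013) prove BvM for $f_0\in C^\beta\cap H^\beta$ when $\alpha>d/2$ and $\beta>\alpha/2+d/4$. We show that at most the line $\beta=\alpha/2+d/4$ can be added. From now on, the *grid design* means $\{1/p,2/p,\dots,1\}^d$, with $n=p^d$.

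**Theorem 3.2.** *Take the Matérn prior and the grid design, and let $\beta>0$. If BvM holds for every fixed $f_0\in C^\beta\cap H^\beta$, then $\alpha>d/2$ and $\beta\ge\alpha/2+d/4$.*

*Proof.* We first bound the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$. Fix a smooth $\phi$ supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For $m\le p/4$, consider the $m^d$ disjointly supported functions $\phi_l(x)=\phi(mx-l)$, $l\in\{0,\dots,m-1\}^d$. For $g=\sum c_l\phi_l$ and $s>0$, scaling and interpolation between integer orders give
$$\|g\|_n^2\asymp m^{-d}\sum c_l^2,\qquad\|g\|_{H^s}^2\lesssim m^{2s-d}\sum c_l^2,\qquad\|g\|_{C^s}\lesssim m^s\max|c_l|.$$
The $\lambda_j$ are the squared singular values of the evaluation map $\mathbb H\to\mathbb R^n$. The min–max principle therefore gives $\lambda_{m^d}\gtrsim nm^{-2\alpha-d}$.

For an upper bound, fix an integer $q>\alpha$. Interpolate the process on each of $m^d$ equal cubes by a polynomial of degree less than $q$ in each variable. The interpolation error for $x\mapsto e^{i\omega^Tx}$ is $O(1\wedge(|\omega|/m)^q)$. Integrating its square against the spectral density bounds the mean square error at every point by $O(m^{-2\alpha})$. Hence $\sum_{j>(qm)^d}\lambda_j\lesssim nm^{-2\alpha}$ for all $m$, and so $\lambda_j\lesssim nj^{-1-2\alpha/d}$.

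Put $k_n=n^{d/(d+2\alpha)}$. These bounds give $\lambda_j\asymp1$ for $k_n\le j\le2k_n$, and
$$k_n\lesssim\operatorname{tr}(S-S^2)\le\operatorname{tr}S\lesssim k_n.$$
Also $|(I-S)g|\le\sigma_0\|g\|_{\mathbb H}$, and $\mathbb H$ is dense in the continuous functions. Thus $r_n+s_n\to0$ for each continuous $f_0$, and Theorem 3.1 applies.

For $f_0=0$, (3.6) yields $k_n=o(\sqrt n)$, that is, $\alpha>d/2$. Then (3.6) gives $|(I-S)f_0|^2=o(\sqrt n)$ for every $f_0\in C^\beta\cap H^\beta$. By the uniform boundedness principle, $|(I-S)g|^2\lesssim\sqrt n$ uniformly on bounded subsets of this Banach space.

Take $g=m^{-\beta}\sum\pm\phi_l$ with independent fair signs and $m^d\sim Ak_n$. Since the $\phi_l$ are orthogonal, the average of $\langle g,Sg\rangle$ is $O(nm^{-2\beta-d}\operatorname{tr}S)$. For large $A$, some choice of signs therefore has
$$|(I-S)g|^2\ge|g|^2-2\langle g,Sg\rangle\gtrsim nm^{-2\beta}.$$
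Consequently $n^{1-2\beta/(d+2\alpha)}\lesssim\sqrt n$, which is the second assertion. □

## 4. Hierarchical priors

In this section the design points lie in $[0,1]^d$. We write $v=\sigma^2$ and $v_0=\sigma_0^2$.

### 4.1. Spline-based priors

Let $\mathcal S_m$ be the space of tensor product splines of order $q\ge2$, with $q>d/2$ and simple knots at the multiples of $1/m$. It has a B-spline basis $(B_j^m)$ of size $(m+q-1)^d$. The prior of De Jonge and Van Zanten (2012, 2013) is the law of $\sum_j\xi_jB_j^M$. Here the $\xi_j$ are independent standard normal, and $M$ is independent of them with geometric weights $P(M=m)\propto e^{-cm^d}$.

We use three standard facts (Schumaker (1981)). The B-splines are nonnegative and sum to one. They satisfy $\|\sum c_jB_j^m\|_{L^2}^2\asymp m^{-d}\sum c_j^2$. For $\beta\le q$, every function in a fixed ball of $C^\beta$ is within uniform distance $O(m^{-\beta})$ of a spline in $\mathcal S_m$ with bounded coefficients.

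**Theorem 4.1.** *For the spline prior, any design and any $\beta>d/2$, BvM holds uniformly over balls of $C^\beta$. For the grid design it does not hold uniformly over the unit ball of $C^{d/2}$.*

*Proof.* For the first assertion we may assume $\beta\le q$. With $m=\lceil n^{1/(d+2\beta)}\rceil$, the prior mass within distance $O(m^{-\beta})$ of $f_0$ is at least $e^{-Cm^d\log n}$. So (2.3) holds with $n\tilde\varepsilon_n^2\asymp m^d\log n$. The splines with $M^d\le C'n\tilde\varepsilon_n^2$ and coefficients bounded by $n$ satisfy (2.4), for large $C'$, with $n\varepsilon_n^2\asymp m^d\log^2n$. As $\beta>d/2$, Corollary 2.4 applies.

For the second assertion let $f_0(x)=an^{-1/4}\cos(2\pi kx^{(1)})$, where $x^{(1)}$ is the first coordinate and $k=\lceil\sqrt p\,\rceil$. For small $a\in(0,1)$ this function is in the unit ball of $C^{d/2}$, and $|f_0|^2=a^2\sqrt n/2$ for large $n$. Suppose that BvM holds. We may then restrict to $v\in[v_0/2,2v_0]$. The component $M=1$ gives (2.3) with $\tilde\varepsilon_n=2n^{-1/4}$, so by Theorem A.1(i) we may also restrict to $M^d\le C\sqrt n$.

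Let $P_m$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal S_m$. Uniformly for $m^d\le C\sqrt n$,
$$|P_mZ|^2=O_P(m^d+\log n),\qquad|P_mf_0|\lesssim(m/k)\,n^{1/4}.\tag{4.1}$$
The first bound follows from chi-square tails. For the second, note that partial sums of $\cos(2\pi ki/p)$ are $O(p/k)$ and that a knot interval $I$ contains of the order of $p/m\to\infty$ grid points. For a polynomial $g$ of degree less than $q$, summation by parts and equivalence of norms on polynomials give
$$\Big|\sum_{i/p\in I}g(i/p)\cos(2\pi ki/p)\Big|\lesssim\frac pk\sup_I|g|\lesssim\frac mk\sum_{i/p\in I}|g(i/p)|.$$
Summing over intervals and grid lines and applying Cauchy–Schwarz proves the bound.

Let $K_m$ be the prior covariance matrix given $M=m$. By equivalence of norms and $L^2$-stability of the B-splines, $K_m$ has at least $m^d$ eigenvalues that are $\gtrsim n/m^d\gtrsim\sqrt n$. Given $v$, the Bayes factor of $M=m$ against $f=0$ is therefore
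$$\det(I+K_m/v)^{-1/2}\exp\Big(\frac{Y^TK_m(K_m+vI)^{-1}Y}{2v}\Big)\le\exp\Big(-c'm^d\log n+\frac{|P_mY|^2}{2v}\Big).$$
For $m=1$ the left side is at least a fixed negative power of $n$. Since $\max_m|P_mY|^2=O_P(\sqrt n)$, the posterior concentrates on $M^d\le\sqrt{n/\log n}$.

In this range $m/k\to0$, and (4.1) gives, uniformly,
$$E(|f|^2\mid Y,v,M=m)\le|P_mY|^2+v(m+q-1)^d=o_P(\sqrt n).$$
Thus (2.1) holds, and there are localizing sets on which $\|f\|_n=o(n^{-1/4})$. For these sets $\Gamma_n\to a^2/(4\sigma_0)$, which contradicts Theorem 2.2. □

### 4.2. A prior for the full range $\beta>d/4$

Let $V_j\subset\mathbb R^n$ be the space of polynomials of degree less than $2^j$ in each variable, restricted to the design, and put $V_{-1}=\{0\}$. Let $P_j$ now denote the orthogonal projection onto $V_j\ominus V_{j-1}$, and $D_j$ its rank. Let $J$ be the largest integer with $2^{Jd}\le n/\log^2n$. We take $\Pi_f$ to be the law of
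$$f=\sum_{j=0}^J\sqrt{t_j}\,P_j\xi,\qquad\xi\sim N(0,I_n),\qquad t_j\sim\Big(1-\frac1n\Big)\delta_0+\frac1n\,\frac{1_{t>0}\,dt}{(1+t)^2},\tag{4.2}$$
with all variables independent. Any linear choice of an interpolating polynomial extends $f$ to $[0,1]^d$. The prior depends only on the design.

Block priors were used for adaptation without logarithmic loss by Hoffmann, Rousseau and Schmidt-Hieber (2015) and Gao and Zhou (2016). The slab in (4.2) is of the block hyper-$g$ type of Som, Hans and MacEachern (2014). Its role here is that each $t_j$ absorbs the excess variance in its own block, as the single mixing variable does in Finocchio and Schmidt-Hieber (2020).

**Theorem 4.2.** *For the prior (4.2) and any design, the following hold uniformly over balls of $C^\beta$.*

*(i) If $\beta>d/4$, then BvM holds.*

*(ii) For every $\beta>0$ and every $A_n\to\infty$,*
$$\Pi\big(\|f-f_0\|_n>A_nn^{-\beta/(d+2\beta)}\mid Y\big)\overset{P_0}{\to}0.$$

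*Proof.* Let $\beta>0$. By Jackson's theorem (Timan (1963)), $f_0$ is within uniform distance $O(2^{-j\beta})$ of $V_j$. With $P_\perp=I-\sum_jP_j$, it follows that
$$b_n:=\|P_\perp f_0\|_n^2\lesssim(n/\log^2n)^{-2\beta/d}.$$

Omit the blocks with $D_j=0$, and put $y_j=P_jY$ and $s_j=|y_j|^2/D_j$. Let $\zeta_j$ be the coordinate of $Z$ along $P_jf_0$, or zero if $P_jf_0=0$. Put $e_j=v_0\big(\zeta_j^2+\big||P_jZ|^2-D_j\big|\big)$. Expanding $|y_j|^2$ gives
$$-e_j\le D_j(s_j-v_0)\le2|P_jf_0|^2+e_j.\tag{4.3}$$
There are $O(\log n)$ blocks. The $e_j/\sqrt{D_j}$ have bounded eighth moments, $P_0(|y_j|^2<1/n)\lesssim n^{-1/2}$, and $|Y|^2=O_P(n)$. Hence, with probability tending to one,
$$e_j\le\sqrt{D_j}(\log n)^{1/4}\quad\text{and}\quad n^{-2}\le s_j\le n^2\qquad\text{for all }j.$$
We work on this event, with $n$ large. Put $\gamma_j=7\sqrt{D_j\log n}+10\log n$. Since $\dim V_j\le2^{jd}$,
$$\sum_jD_j\le n/\log^2n,\qquad\sum_j(\gamma_j+e_j)=o(\sqrt n).\tag{4.4}$$

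*One block.* Given $v$, the blocks are independent under the posterior. Fix $v\in[v_0/2,2v_0]$, drop the index $j$, and write $E$ for expectation given $(Y,v)$. In terms of $w=v+t$, the likelihood of the block is proportional to $L(w)=w^{-D/2}e^{-Ds/(2w)}$. Its maximum over $w\ge v$ is at $\hat w=s\vee v$. Let $g(v)$ be the prior average of $L(v+t)$.

On $[\hat w,(1+1/D)\hat w]$ we have $L\ge e^{-1/2}L(\hat w)$, and $w$ lies in this interval with prior probability $\gtrsim n^{-4}$. Hence
$$E\big[L(\hat w)/L(w)\big]=L(\hat w)/g(v)\le n^5.\tag{4.5}$$
With $\rho=\hat w/w$,
$$\log\frac{L(\hat w)}{L(w)}=\frac D2\Big(\frac s{\hat w}(\rho-1)-\log\rho\Big)\ge\frac D2(\rho-1-\log\rho)\ge\frac D2(\sqrt\rho-1)^2,$$
where we used that $\rho\le1$ if $s<\hat w$. Jensen's inequality and (4.5) give $DE(\sqrt\rho-1)^2\le10\log n$. Since $|\rho-1|\le2|\sqrt\rho-1|+(\sqrt\rho-1)^2$, we get $DE|\rho-1|\le\gamma$.

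Given $t$ as well, $Pf$ is normal with mean $(1-v/w)y$ and covariance $v(1-v/w)P$. Thus $E|y-Pf|^2=Dv+DvE[(v/w)(s/w-1)]$. As $|s/w-\rho|\le(v-s)_+/v$, the lower bound in (4.3) yields
$$\big|E|y-Pf|^2-Dv\big|\le v\gamma+D|v-v_0|+e.\tag{4.6}$$
The same normal law gives
$$E|Pf|^2\le2D\hat w\,E(1-v/w)=2DE(\hat w-v\rho)\le2D(s-v)_++2v\gamma.\tag{4.7}$$

*The posterior for $\sigma$.* The integrated likelihood is proportional to $L_\perp(v)\prod_jg_j(v)$, where $L_\perp(v)=v^{-(n-\sum D_j)/2}e^{-|P_\perp Y|^2/(2v)}$. By (4.4) and $b_n\to0$,
$$|P_\perp Y|^2=v_0|Z|^2-v_0\sum_jD_j+nb_n+o_P(\sqrt n).\tag{4.8}$$
In particular, with probability tending to one, $L_\perp(v)/L_\perp(v_0)\le e^{-cn}$ outside any given neighbourhood of $v_0$. For all $v>0$, (4.5) at $v_0$ gives
$$g_j(v)\le L_j(s_j)\le(1+v_0/s_j)^{D_j/2}L_j(s_j\vee v_0)\le n^5(1+v_0n^2)^{D_j/2}g_j(v_0).$$
So $\prod_jg_j(v)/g_j(v_0)\le e^{o(n)}$ by (4.4). On $[v_0,(1+1/n)v_0]$, which has prior mass $\gtrsim1/n$, the integrated likelihood is at least $e^{-1/2}$ times its value at $v_0$. The posterior for $\sigma$ is therefore consistent.

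Next, $nR_n(\sigma)=|P_\perp Y|^2+\sum_jE|y_j-P_jf|^2$, so (4.4), (4.6) and (4.8) give (2.5). If $\beta>d/4$, then $\sqrt nb_n\to0$, and Lemma 2.5 proves (i).

*The posterior for $f$.* By consistency and Lemma 2.5(iii), we may assume that $v_0-\sqrt{\log n/n}\le v\le2v_0$. Then (4.3) and $\max_jD_j=o(n)$ give
$$X_j:=D_j(s_j-v)_+\le2|P_jf_0|^2+\tfrac12v\sqrt{D_j\log n}.$$
If $X_j\le v\sqrt{D_j\log n}$, then $\log(L_j(\hat w_j)/L_j(v))\le X_j^2/(4D_jv^2)\le\frac14\log n$. The posterior odds of $t_j>0$ are then at most $n^{1/4}/(n-1)$. With probability tending to one, $P_jf=0$ for all such blocks.

For the other blocks, $v\sqrt{D_j\log n}<X_j\le4|P_jf_0|^2$, so (4.7) gives $E|P_jf|^2\lesssim|P_jf_0|^2+\log n$.

Choose $j_*\le J$ with $2^{j_*}\asymp n^{1/(d+2\beta)}$, and apply these two bounds for $j>j_*$. For $j\le j_*$ use $E|P_j(f-f_0)|^2\lesssim D_j+\log n$, which follows from (4.6). By Markov's inequality,
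$$|f-f_0|^2=O_P\Big(2^{j_*d}+\log^2n+\min_{g\in V_{j_*}}|f_0-g|^2\Big)=O_P\big(n^{d/(d+2\beta)}\big).$$
This proves (ii). □

The threshold in (i) is optimal. The proof adapts the random mean construction used for lower bounds by Wang et al. (2008) and Cai et al. (2009).

**Proposition 4.3.** *For the grid design, no sequence of priors on $(\sigma,f)$, product or otherwise, satisfies (1.1) uniformly over the unit ball of $C^{d/4}$.*

*Proof.* Otherwise the posterior median $\tilde\sigma$ satisfies, uniformly over this ball,
$$\tilde\sigma^2=\|Y-f_0\|_n^2+o_P(n^{-1/2}).\tag{4.9}$$
Using disjoint bumps of width $1/p$ centred at the grid points, we see that for small $a>0$ the ball contains functions with arbitrary values $\pm an^{-1/4}$ on the grid. Let $\bar P$ be the law of $Y$ when the signs are independent and fair. Its likelihood ratio with respect to the law for $f_0=0$ has second moment $\cosh^n(a^2n^{-1/2}/v_0)$, which is bounded. So $\bar P$ is contiguous to that law.

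By (4.9) for $f_0=0$, we thus have $\tilde\sigma^2=\|Y\|_n^2+o(n^{-1/2})$ in $\bar P$-probability. But for the functions with random signs, $\sqrt n(\|Y\|_n^2-\|Y-f_0\|_n^2)\to a^2$ in probability. This contradicts (4.9). □

## 5. Proof of the general theorem

We now prove Theorem 2.2. Rescale so that $\sigma_0=1$, and put
$$u=f-f_0,\qquad\theta=\sigma^{-2},\qquad T_n=\frac{|Y-f|^2-|Y-f_0|^2}{2\sqrt n}=\frac{|u|^2/2-\langle Z,u\rangle}{\sqrt n}.$$
The first lemma reduces the problem to the behaviour of $T_n$.

**Lemma 5.1.** *Assume (2.1). Then $\sqrt n(\theta-1)=O_P(1)(1+|T_n|)$. If $T_n=O_P(1)$, then*
$$d_{TV}\Big(\Lambda_n,\int N(\Delta_n+T_n,1/2)\,\Pi(df\mid Y)\Big)=o_P(1).\tag{5.1}$$
*BvM holds if and only if $T_n=o_P(1)$.*

*Proof.* We have $\hat\sigma_f=1+o_P(1)$ and
$$\sqrt n(\hat\sigma_f-1)=\frac{2(\Delta_n+T_n)}{\hat\sigma_f+1}.$$
By Lemma 2.1, $\sqrt n(\sigma-\hat\sigma_f)=O_P(1)$. Since $\Delta_n=O_P(1)$ and $\sigma=1+o_P(1)$, the first claim follows. If $T_n=O_P(1)$, the last display equals $\Delta_n+T_n+o_P(1)$. Averaging the approximation of Lemma 2.1 over $f$ then gives (5.1). In particular, $T_n=o_P(1)$ implies BvM.

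Conversely, BvM implies $\sqrt n(\sigma-1)=O_P(1)$, and hence $T_n=O_P(1)$. By (5.1), the characteristic function of $\sqrt n(\sigma-1)-\Delta_n$ under $\mathbb P$ is $e^{-t^2/4}\mathbb Ee^{itT_n}+o(1)$. By BvM it tends to $e^{-t^2/4}$. So $\mathbb Ee^{itT_n}\to1$ for all $t$, and $T_n=o_P(1)$. □

It remains to control $\langle Z,u\rangle$. Bounding it by a supremum over $u$ is what produces the entropy integral in (1.2). We condition on the posterior draw instead, and study the law of the noise.

Take $n$ so large that $\Theta_n$ has positive prior mass, and that on $\Theta_n$ the vector $u$ is bounded and $\theta\in[3/4,5/4]$. Write $E_*$, $\operatorname{Var}_*$ and $\operatorname{Cov}_*$ for moments under $\mathbb Q$ given $(\sigma,f)$. Primes refer to the second draw.

**Lemma 5.2.** *We have $\operatorname{Var}_*T_n\le2\|u\|_n^2$ and*
$$E_*\big[(1+\theta-\theta')T_n\big]=\Gamma_n(\sigma,f)+\tfrac12\sqrt n(1-\theta)\|u\|_n^2.\tag{5.2}$$

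*Proof.* Let $m(z)=\int_{\Theta_n}\theta^{n/2}e^{-\theta|z-u|^2/2}\,d\Pi$. Under $\mathbb Q$, the law of $(Z,\sigma,f)$ is proportional to
$$e^{-|z|^2/2}\,\frac{\theta^{n/2}e^{-\theta|z-u|^2/2}}{m(z)}\,1_{\Theta_n}\,dz\,d\Pi.$$
Given $(\sigma,f)$, the density of $Z$ is therefore proportional to $e^{-V}$, where
$$V(z)=\tfrac12|z|^2+\tfrac12\theta|z-u|^2+\log m(z).$$
The parameters in the integral defining $m$ are bounded, so we may differentiate under the integral sign. This gives
$$\nabla V(z)=z+\theta(z-u)-\mathbb E_{\mathbb Q}[\theta'(z-u')\mid Z=z],$$
$$\nabla^2V(z)=\big(1+\theta-\mathbb E_{\mathbb Q}[\theta'\mid Z=z]\big)I+\operatorname{Cov}_{\mathbb Q}\big(\theta'(z-u')\mid Z=z\big)\ge\tfrac12I.$$
The covariance enters with a positive sign, so no convexity of the prior is needed. By (3.1), $\operatorname{Var}_*\langle Z,u\rangle\le2|u|^2$, which is the first assertion.

Since $V$ is strongly convex and $\nabla V$ grows at most linearly, $\int\nabla V\,e^{-V}dz=0$. Take the inner product with $u$, and use that the two draws are independent given $Z$. We obtain
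$$E_*\big[(1+\theta-\theta')\langle Z,u\rangle-\theta|u|^2+\theta'\langle u,u'\rangle\big]=0.$$
Substituting $\langle Z,u\rangle=|u|^2/2-\sqrt nT_n$ gives
$$\sqrt n\,E_*\big[(1+\theta-\theta')T_n\big]=\tfrac12(1-\theta)|u|^2+\tfrac12E_*\big[\theta'(2\langle u,u'\rangle-|u|^2)\big].$$
Because $2\langle u,u'\rangle-|u|^2=|u'|^2-|u'-u|^2$, the last term equals $\sqrt n\,\Gamma_n(\sigma,f)$. □

*Proof of Theorem 2.2.* The laws of $(Y,\sigma,f)$ under $\mathbb P$ and $\mathbb Q$ are at total variation distance at most $E_0\Pi(\Theta_n^c\mid Y)\to0$. Stochastic orders are therefore the same under both.

Put $\kappa=E_*(1+\theta-\theta')$, which tends to one uniformly on $\Theta_n$. The left side of (5.2) equals $\kappa E_*T_n-\operatorname{Cov}_*(\theta',T_n)$. Since $\|u\|_n\to0$ uniformly on $\Theta_n$, the variance bound of Lemma 5.2 shows that the covariance tends to zero and that $E_*T_n=T_n+o_{\mathbb Q}(1)$. By Lemma 5.1, the last term of (5.2) is $o_{\mathbb Q}(1)(1+|T_n|)$. We conclude that
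$$\Gamma_n(\sigma,f)=T_n+o_{\mathbb Q}(1)(1+|T_n|).$$
Hence $\Gamma_n$ tends to zero in probability if and only if $T_n$ does. By Lemma 5.1, this is equivalent to BvM.

If $\Gamma_n$ is bounded in probability, then so is $T_n$, and $\Gamma_n-T_n=o_{\mathbb Q}(1)$. The second assertion now follows from (5.1) and the bound $d_{TV}(N(a,1/2),N(b,1/2))\le1\wedge|a-b|$. □

## Appendix A: Contraction without restrictions on the range of $\sigma$

### A.1. Statement of the result

The following is a version of the testing theorem of Ghosal and Van der Vaart (2007). De Jonge and Van Zanten (2013) treat compactly supported $\Pi_\sigma$. Jeong (2025) allows polynomial tails, and handles large $\sigma$ with a chi-square test as we do below. No tail condition is needed here.

**Theorem A.1.** *Let $\tilde\varepsilon_n\le\varepsilon_n\to0$ and $n\tilde\varepsilon_n^2\ge\log n$, and assume (2.3). There is a constant $c_0$, depending only on $\sigma_0$, such that the following hold.*

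*(i) Events of prior probability at most $e^{-c_0n\tilde\varepsilon_n^2}$, which may involve hyperparameters, have posterior probability $o_P(1)$.*

*(ii) If (2.4) also holds, then $\Pi(\|f-f_0\|_n>A\varepsilon_n\mid Y)=o_P(1)$ for large $A$.*

### A.2. Proof of the theorem

The set $\{|\sigma-\sigma_0|\le\tilde\varepsilon_n,\ \|f-f_0\|_n\le\tilde\varepsilon_n\}$ eventually has prior mass at least $e^{-2n\tilde\varepsilon_n^2}$. On this set, the log-likelihood ratio with respect to $P_0$ has mean at least $-Cn\tilde\varepsilon_n^2$ and variance at most $Cn\tilde\varepsilon_n^2$, with $C$ depending only on $\sigma_0$. By the inequalities of Jensen and Chebyshev, the integrated likelihood ratio exceeds $e^{-(C+3)n\tilde\varepsilon_n^2}$ with probability tending to one. Fubini's theorem gives (i) with $c_0=C+4$.

For (ii), let $A\ge5$. Take a minimal $\varepsilon_n$-net of $\mathcal F_n$, and keep the centres $g$ with $\|g-f_0\|_n\ge(A-1)\varepsilon_n$. Reject $P_0$ if $\|Y-f_0\|_n^2>2\sigma_0^2$, or if $\langle Y-f_0,g-f_0\rangle>|g-f_0|^2/2$ for one of these centres. The error of the first kind is at most
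$$e^{-cn}+\exp\big(n\varepsilon_n^2-(A-1)^2n\varepsilon_n^2/(8\sigma_0^2)\big),$$
which tends to zero for large $A$.

Now let $f\in\mathcal F_n$ with $\|f-f_0\|_n>A\varepsilon_n$. If $\sigma>2\sigma_0$, the error of the second kind is at most $P(\chi_n^2\le n/2)\le e^{-cn}$, because a noncentral chi-square variable is stochastically larger than a central one. If $\sigma\le2\sigma_0$, choose a centre $g$ within $\varepsilon_n$ of $f$. This centre was kept, and $\langle f-f_0,g-f_0\rangle\ge\frac34|g-f_0|^2$. The error is then at most $\exp(-(A-1)^2n\varepsilon_n^2/(128\sigma_0^2))$.

For large $A$ and $n$, both bounds are at most $e^{-c_0n\varepsilon_n^2}$. Fubini's theorem and the lower bound on the integrated likelihood ratio show that these alternatives have posterior mass $o_P(1)$. Part (i) takes care of $\mathcal F_n^c$. □
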